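# Necessary and Sufficient Conditions for Empirical Process Limit Theorems on Dependency Graphs

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

A central limit theorem that holds uniformly over a class of functions is the usual route to the large-sample distribution of a non-smooth or infinite-dimensional estimator (van der Vaart & Wellner, 1996). Many classes are known to have this Donsker property for independent observations, and it is natural to ask which patterns of dependence preserve it.

Lumley (2005, Theorem 5) treated sparsely correlated data, assuming a finite bracketing integral, $2+\delta$ moments, and a balance condition on the neighbourhoods of dependence. Lee & Song (2019) obtained bracketing theorems under conditional neighbourhood dependence, and Davezies et al. (2021) treated exchangeable arrays under entropy conditions. All of these conditions are sufficient. We give conditions on the dependence that are necessary as well as sufficient, both for arbitrary Donsker classes and for bracketing classes. The two answers turn out to be different.

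Let $G_n$ be a graph on $\{1,\dots,n\}$, where $n\ge2$ runs through an infinite set of integers. Call $X_1,\dots,X_n$ a *$G_n$-sample from $P$* if each $X_i$ has law $P$, and $(X_i)_{i\in A}$ is independent of $(X_i)_{i\in B}$ whenever $A$ and $B$ are disjoint and no edge joins them. Samples for different $n$ need not be related. For constants $b_n>0$ put

$$\mathbb G_nf=\frac1{b_n}\sum_{i=1}^n\{f(X_i)-Pf\}.$$

The graphs do not determine the covariances, which need not converge. We therefore call $\mathbb G_n$ *asymptotically Gaussian* on $\mathcal F$ if every subsequence has a further subsequence converging weakly in $\ell^\infty(\mathcal F)$ to a tight centred Gaussian process. In our positive results the whole sequence converges as soon as the covariances do.

A set of vertices is *stable* if it contains no edge. Three parameters of $G_n$ enter the results.

- $\chi_n$ is the chromatic number.
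- $\kappa_n$ is the minimum of $\sum_c|V_c|^{1/2}$ over partitions of the vertices into stable sets $V_c$.
- $\theta_n$ is the largest possible eigenvalue of a correlation matrix that vanishes at all pairs of distinct non-adjacent vertices. This is the Lovász number of the complement of $G_n$ (Lovász, 1979).

Let $d_i$ be one plus the degree of $i$. For Gaussian limits we assume that

$$\#\{i:d_i>\epsilon b_n\}=O(b_n)\quad\text{for each fixed }\epsilon>0.\tag{1·1}$$

This is automatic if $\sum_id_i=O(b_n^2)$, that is, if the normalisation comes from counting the possibly correlated pairs. It also holds if $\max_id_i=o(b_n)$.

Our main results are the following. Each refers to all laws $P$ and all $G_n$-samples.

1. For arbitrary $G_n$ and $b_n$, the process is asymptotically tight on every $P$-Donsker class if and only if
$$\kappa_n=O(b_n)\quad\text{and}\quad\chi_n=o(b_n).\tag{1·2}$$
2. Under (1·1), it is asymptotically Gaussian on every $P$-Donsker class if and only if (1·2) holds.
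3. If $\sum_id_i=O(b_n^2)$, it is asymptotically Gaussian on every class with a finite bracketing integral if and only if $\theta_n=o(b_n)$.

The examples below use the bounds $\theta_n\le\chi_n$ and $\kappa_n^2\le n\chi_n$ from Lemma 1.

*Sparse correlation.* Lumley assigns each observation a neighbourhood of size at most $M$, writes $m$ for the largest number of disjoint neighbourhoods, assumes $Mm=O(n)$, and takes $b_n=n/\sqrt m$. The condition $m\to\infty$ is implicit. Join two observations when either lies in the neighbourhood of the other. Any $s$ vertices then span at most $sM$ edges, so $\chi_n\le2M+1$ and $\sum_id_i\le n(2M+1)$. Hence $\kappa_n^2$ and $\sum_id_i$ are $O(b_n^2)$, and $\chi_n/b_n=O(m^{-1/2})$. His theorem therefore extends to **every Donsker class**, with no entropy condition and no additional moments. This covers the classes satisfying the usual uniform entropy conditions, which his method did not reach. The assumption on the class cannot be weakened, since independent data are a special case.

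*Unbalanced designs.* Suppose each observation involves between one and $r$ units, with $r$ fixed, and observations are adjacent when they share a unit. Clustered data, crossed experiments and incomplete U-statistics have this form. Let unit $u$ occur $N_u$ times and put $b_n^2=\sum_uN_u^2$. Then $\sum_id_i\le b_n^2$ and $\max N_u\le\theta_n\le r\max N_u$. So the bracketing theorem holds exactly when $\max N_u^2/\sum N_u^2\to0$, however unbalanced the design is.

*Bounded chromatic number.* If $\chi_n$ is bounded and the degrees are $o(\sqrt n)$, every Donsker class is covered with $b_n=\sqrt n$, although $\sum_id_i$ may be far larger than $n$.

Either half of (1·2) can fail while the bracketing theorem holds. For the first half, take disjoint clusters of sizes $N_u$. Any $j$ stable sets cover at most $\sum_u\min(N_u,j)$ vertices, with equality when the $t$th set takes the $t$th member of each cluster. Concavity of the square root gives

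$$\kappa_n=\sum_{t\ge1}\#\{u:N_u\ge t\}^{1/2}.$$

This is the Lorentz norm that Ledoux & Talagrand (1986) showed to be necessary for independent random multipliers. With $4^j$ clusters of size $2^{L-j}$ for $0\le j\le L$, we have $b_n^2=(L+1)4^L$ and $\theta_n=2^L=o(b_n)$, but $\kappa_n\ge(L+1)2^{L-1}$.

For the second half, Alon (1994) constructed triangle-free graphs on $k$ vertices with Lovász number $O(k^{2/3})$. Take the complement, add $k^2$ isolated vertices, and put $b_n=k$. Then $\sum_id_i\le2k^2$, $\kappa_n\le2k$ and $\theta_n=o(k)$, but $\chi_n\ge k/2$.

The results have some limits. We require a common marginal law, and the Gaussian limit may be degenerate. We also do not characterise Gaussian limits when (1·1) fails, and that condition cannot simply be deleted. To see this, put independent standard Normal variables on one side of a balanced complete bipartite graph, and their products with a single independent random sign on the other. Then (1·2) holds with $b_n=\sqrt n$, but the normalised sum is an equal mixture of $0$ and $N(0,2)$.

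Section 2 gives moment inequalities, and section 3 a central limit theorem for one function. Section 4 characterises tightness. Section 5 proves the two empirical process central limit theorems.

## 2 INEQUALITIES FROM RANDOM STABLE SETS

The observations in a stable set are mutually independent. Writing a dependent sum as an average of sums over such sets is an idea of Hoeffding (1963), developed for dependency graphs by Janson (2004). We use it with unequal inclusion probabilities.

Let a random stable set take the value $I$ with probability $\pi_I$, and put $p_i=\sum_{I\ni i}\pi_I$. Define

$$\tau_n^2=\min_\pi\sum_{i=1}^n\frac1{p_i}.$$

**Lemma 1** *Every clique has at most $\theta_n$ vertices, and*

$$\theta_n\le\chi_n,\qquad\tau_n\le\kappa_n\le\sqrt{n\chi_n},\qquad\tau_n^2\le\sum_id_i.$$

**Proof:** For the first claim, use the matrix that has all entries one on the clique and agrees with the identity elsewhere.

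Let $R$ be a matrix as in the definition of $\theta_n$. Split a vector $x$ into its restrictions $x_c$ to $\chi_n$ colour classes. Then

$$(x^TRx)^{1/2}\le\sum_c(x_c^TRx_c)^{1/2}=\sum_c|x_c|\le\sqrt{\chi_n}\,|x|.$$

The bound $\kappa_n\le\sqrt{n\chi_n}$ is the Cauchy–Schwarz inequality. Choosing the class $V_c$ of a partition attaining $\kappa_n$ with probability $|V_c|^{1/2}/\kappa_n$ gives $\sum_i1/p_i=\kappa_n^2$.

Finally, order the vertices at random and keep those that precede all their neighbours, as in the proof of the Caro–Wei bound (Alon & Spencer, 2016). The resulting set is stable and has $p_i=1/d_i$. ∎

From now on $\pi$ attains $\tau_n$. Write $\bar f=f-Pf$ and $S_Uf=\sum_{i\in U}\bar f(X_i)$, and put $s_I^2=\sum_{i\in I}p_i^{-2}$. With sums taken over non-empty stable sets,

$$S_Uf=\sum_I\pi_I\sum_{i\in I\cap U}\frac{\bar f(X_i)}{p_i},\qquad\sum_I\pi_Is_I\le\Big(\sum_I\pi_Is_I^2\Big)^{1/2}=\tau_n.\tag{2·1}$$

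**Lemma 2** *For every set $U$ of vertices and every $f\in L_2(P)$,*

$$\operatorname{var}(S_Uf)\le\min(\tau_n^2,\ \theta_n|U|)\,P\bar f^2.$$

*If $|\bar f|\le1$, then $E\exp(tS_Uf)\le\exp(t^2\tau_n^2/2)$ for all real $t$.*

**Proof:** The bound involving $\theta_n$ follows from its definition, applied to the correlation matrix of the $f(X_i)$.

Let $T_I$ be the inner sum in (2·1). Its terms are independent, so its variance is at most $s_I^2P\bar f^2$. Minkowski's inequality gives the bound involving $\tau_n$.

If $|\bar f|\le1$, Hoeffding's lemma gives $Ee^{tT_I}\le e^{t^2s_I^2/2}$. With $s=\sum_I\pi_Is_I\le\tau_n$, convexity yields

$$Ee^{tS_Uf}\le\sum_I\frac{\pi_Is_I}{s}\,Ee^{tsT_I/s_I}\le e^{t^2s^2/2}.\qquad∎$$

## 3 CENTRAL LIMIT THEOREM FOR ONE FUNCTION

Let $D=\max_id_i$. When $nD=O(b_n^2)$ and $D=o(b_n)$, a central limit theorem with two moments follows from the Berry–Esseen bound of Janisch (2026). For bounded summands, the criterion of Janson (1988) asks that $(n/D)^{1/r}D=o(b_n)$ for some $r$. Our hypotheses imply neither condition. We instead deduce Normality from the absence of zeros of a generating function, an idea from Lee–Yang theory (see Lebowitz et al., 2016).

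We need the cumulant bound of Féray et al. (2016; Theorem 9.8 in the arXiv version). If $k$ variables are bounded in absolute value by one and have a dependency graph with degrees at most $D-1$, then the $r$th cumulant of their sum has absolute value at most

$$2^{r-1}r^{r-2}kD^{r-1}.\tag{3·1}$$

**Theorem 3** *Assume (1·1), $\tau_n=O(b_n)$ and $\theta_n=o(b_n)$. For every $f\in L_2(P)$ and every real $t$,*

$$E\exp(\mathrm it\,\mathbb G_nf)-\exp\{-t^2\operatorname{var}(\mathbb G_nf)/2\}\to0.$$

**Proof:** For a centred variable $W$, both $Ee^{\mathrm itW}$ and $e^{-t^2\operatorname{var}(W)/2}$ are $|t|$-Lipschitz functions of $W$ in $L_2$. By Lemma 2 the maps $f\mapsto\mathbb G_nf$ are uniformly bounded from $L_2(P)$ to $L_2$. After approximation and rescaling, we may therefore assume $|\bar f|\le1$.

For fixed $\epsilon$, (1·1) gives $\theta_n\#\{i:d_i>\epsilon b_n\}/b_n^2\to0$. The same is then true for some sequence $\epsilon_n\to0$. Put

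$$U=\{i:d_i\le\epsilon_nb_n\},\qquad W_n=S_Uf/b_n.$$

By Lemma 2, $\mathbb G_nf-W_n\to0$ in $L_2$, so it suffices to treat $W_n$.

The functions $\psi_n(z)=Ee^{zW_n}$ are entire, and Lemma 2 gives $|\psi_n(z)|\le e^{C|z|^2}$ for a constant $C$. By (3·1) and $r^r\le e^rr!$, the cumulant series of $W_n$ converges in the disc $|z|<1/(2e\epsilon_n)$. By the identity theorem $\psi_n$ is the exponential of this series throughout the disc, so it has no zeros there.

By Montel's theorem, every subsequence has a further subsequence along which $\psi_n$ converges locally uniformly to an entire function $\psi$ with $\psi(0)=1$. The discs exhaust the plane, so $\psi$ has no zeros by Hurwitz's theorem. Thus $\psi=e^g$, where $g$ is entire, $g(0)=0$ and $\operatorname{Re}g(z)\le C|z|^2$. The Borel–Carathéodory inequality shows that $g$ is a polynomial of degree at most two.

Derivatives at zero also converge. Hence $g(z)=vz^2/2$, where $v=\lim\operatorname{var}(W_n)$ along the subsequence. Taking $z=\mathrm it$ completes the proof. ∎

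## 4 TIGHTNESS FOR ALL DONSKER CLASSES

Let $\xi_1,\xi_2,\dots$ be the coordinates on the product space with law $P^{\mathbb N}$, and put $\nu_kf=k^{-1/2}\sum_{j\le k}\bar f(\xi_j)$. Define

$$\rho(f,g)=\|\bar f-\bar g\|_{P,2},\qquad\mathcal F_\delta=\{\bar f-\bar g:f,g\in\mathcal F,\ \rho(f,g)<\delta\}.$$

We use two facts from van der Vaart & Wellner (1996). First, by their Corollaries 2.3.12 and 2.3.13, a $P$-Donsker class is totally bounded for $\rho$, has $E^*\sup_f|\bar f(\xi_1)|<\infty$, and satisfies

$$\lim_{\delta\to0}\limsup_{k\to\infty}E^*\|\nu_k\|_{\mathcal F_\delta}=0.\tag{4·1}$$

Second, by their Theorems 1.5.6 and 1.5.7, processes with tight marginals are asymptotically tight if and only if the following holds. For all $\epsilon,\eta>0$ there is a finite partition of the index set such that the largest oscillation within a part exceeds $\epsilon$ with limiting upper outer probability less than $\eta$. If $\mathcal F$ is totally bounded, a sufficient condition for this is

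$$\lim_{\delta\to0}\limsup_{n\to\infty}E^*\|\mathbb G_n\|_{\mathcal F_\delta}=0.\tag{4·2}$$

Suprema need not be measurable. Outer expectation is subadditive, and for a stable set $I$ and any non-negative function $T$,

$$E^*T\{(X_i)_{i\in I}\}\le E^*T(\xi_1,\dots,\xi_{|I|}),\tag{4·3}$$

because a measurable majorant of $T$ can be composed with $(X_i)_{i\in I}$.

The necessity of (1·2) rests on the next construction. Repeating a very weak correlation over many coordinates makes the edges of the graph visible in the data. We can then build functions that are large on the dependent sample but small on independent samples of every size.

**Lemma 4** *Let $P$ be uniform on $\{-1,1\}^{\mathbb N}$, let $G$ be a graph on $V=\{1,\dots,n\}$, and let $\delta>0$. Suppose that $\phi$ is non-decreasing, that $y_1,\dots,y_n\in[0,1]$, and that $\sum_{i\in I}y_i\le\phi(|I|)$ for every stable $I$. Then there are a $G$-sample from $P$ and a finite class $\mathcal H$ of continuous $[0,1]$-valued functions such that*

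*(a) $Ph\le\delta$ for all $h\in\mathcal H$;*

*(b) $\Pr\{\|\nu_k\|_{\mathcal H}>\phi(k)/\sqrt k+\delta\}\le\delta$ for all $k\ge1$;*

*(c) $\Pr\{\max_{h\in\mathcal H}S_Vh\ge\frac12\sum_iy_i\}\ge\frac12$.*

**Proof:** Let $A$ be the adjacency matrix. Its norm is at most $n-1$, so $\mathrm{Id}+A/n$ is a correlation matrix. Let $\sigma_1,\dots,\sigma_n$ be the signs of a centred Gaussian vector with this covariance. They have dependency graph $G$. For distinct $i$ and $j$, the mean of $\sigma_i\sigma_j$ is

$$2\gamma:=(2/\pi)\arcsin(1/n)\in(0,1)$$

if the two are adjacent, and zero otherwise. Take independent copies $\sigma^{(1)},\sigma^{(2)},\dots$ of the sign vector and put $X_i=(\sigma_i^{(t)})_{t\ge1}$. This is a $G$-sample from $P$.

Let $N$ be a large integer, and write $x^N$ for the first $N$ coordinates of $x$. Call two strings in $\{-1,1\}^N$ *close* if their inner product is at least $\gamma N$. Call a list $z=(z_1,\dots,z_n)$ of strings *admissible* if its entries are distinct and $z_i$ is close to $z_j$ for every edge $ij$. Let $\mathcal H$ consist of the functions

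$$h_z(x)=\sum_iy_i1\{x^N=z_i\},\qquad z\text{ admissible}.$$

Since $Ph_z=2^{-N}\sum_iy_i$, (a) holds for large $N$.

By the law of large numbers, $z=(X_1^N,\dots,X_n^N)$ is admissible with probability tending to one as $N\to\infty$. On that event $S_Vh_z=(1-n2^{-N})\sum_iy_i$. This gives (c).

For (b), first suppose $k\le N$. By Hoeffding's inequality, outside an event of probability at most $N^2e^{-\gamma^2N/2}$ no two of $\xi_1^N,\dots,\xi_k^N$ are close. In particular these strings are distinct. For any admissible $z$, the indices $i$ for which $z_i$ occurs among them then form a stable set of size at most $k$. Hence $0\le\sum_{j\le k}h_z(\xi_j)\le\phi(k)$ for all admissible $z$, and

$$\|\nu_k\|_{\mathcal H}\le\phi(k)/\sqrt k+n\sqrt N\,2^{-N}.$$

Now suppose $k>N$. We have $\|\nu_k\|_{\mathcal H}\le n\max_u|\nu_k1\{x^N=u\}|$. A set $B$ of probability $p$ satisfies $E(\nu_k1_B)^4\le3p^2+p/k$. Summing over the $2^N$ strings $u$ gives

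$$E\|\nu_k\|_{\mathcal H}^4\le n^4(3\cdot2^{-N}+1/N).$$

By Markov's inequality in the second case, (b) holds for all $k$ at once when $N$ is large. ∎

**Theorem 5** *Let $G_n$ and $b_n>0$ be arbitrary.*

*(a) If (1·2) holds, then for every $P$, every $P$-Donsker class and all $G_n$-samples from $P$, the process $\mathbb G_n$ satisfies (4·2) and is asymptotically tight.*

*(b) If (1·2) fails, there are a law $P$, a countable $P$-Donsker class of $[0,1]$-valued functions, and $G_n$-samples from $P$, such that some subsequence of $\mathbb G_n$ has no asymptotically tight further subsequence.*

**Proof:** (a) Fix $\eta>0$. By (4·1), choose $\delta$ and $k_0$ such that $E^*\|\nu_k\|_{\mathcal F_\delta}\le\eta$ for $k\ge k_0$. The centred envelope is integrable, so $C=\sup_kE^*\|\nu_k\|_{\mathcal F_\delta}$ is finite.

Take a partition attaining $\kappa_n$, and let $U$ be the union of its classes with fewer than $k_0$ elements. Then $|U|\le\sqrt{k_0}\,\kappa_n$. Repartition $U$ into at most $\chi_n$ stable sets. The square roots of their sizes sum to at most $(\chi_n|U|)^{1/2}$. Applying (4·3) to every class gives

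$$E^*\|\mathbb G_n\|_{\mathcal F_\delta}\le\eta\,\frac{\kappa_n}{b_n}+Ck_0^{1/4}\Big(\frac{\chi_n}{b_n}\cdot\frac{\kappa_n}{b_n}\Big)^{1/2}.$$

The last term tends to zero and $\eta$ is arbitrary, so (4·2) holds. The marginals have bounded variance by Lemmas 1 and 2, and asymptotic tightness follows.

(b) Colour $G_n$ greedily: $V_1$ is a largest stable set, $V_2$ is a largest stable set among the remaining vertices, and so on. Put $k_c=|V_c|$. We first find a non-increasing sequence $\eta_k\to0$ in $(0,1]$, a constant $c_0>0$, and an infinite set $\mathcal N$ of sample sizes such that

$$\sum_c\eta_{k_c}\sqrt{k_c}\ge c_0b_n\qquad(n\in\mathcal N).\tag{4·4}$$

If $\chi_n/b_n$ does not tend to zero, take $\eta_k=k^{-1/2}$. The left side is then the number of colours used, which is at least $\chi_n$. If $\kappa_n/b_n$ is unbounded, choose $n_1<n_2<\cdots$ with $\kappa_{n_l}\ge lb_{n_l}$. Put $n_0=0$ and $\eta_k=1/l$ for $n_{l-1}<k\le n_l$. At $n=n_l$ the left side is at least $\kappa_n/l\ge b_n$.

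Next we assign weights in the manner of the dual analysis of greedy set cover (Chvátal, 1979). Define

$$y_i=\frac{\eta_{k_c}}{\sqrt{k_c}}\quad(i\in V_c),\qquad\phi(k)=\sum_{j\le k}\frac{\eta_j}{\sqrt j}.$$

The function $\phi$ does not depend on $n$, and $\phi(k)=o(\sqrt k)$. List the members $i_1,i_2,\dots$ of a stable set $I$ in non-increasing order of colour. When the class of $i_j$ was chosen, the stable set $\{i_1,\dots,i_j\}$ was still available. That class therefore has at least $j$ elements, and $y_{i_j}\le\eta_j/\sqrt j$. Hence $\sum_{i\in I}y_i\le\phi(|I|)$. By (4·4), $\sum_iy_i\ge c_0b_n$.

For $n\in\mathcal N$, apply Lemma 4 with $\delta=2^{-n}\min(1,b_n)$ to obtain a sample and a class $\mathcal H_n$. For other $n$ use independent samples. Let $\mathcal F=\bigcup_{n\in\mathcal N}\mathcal H_n$. For all $k$ and $L$, Lemma 4(b) gives

$$\Pr\Big\{\sup_{n\in\mathcal N,\ n>L}\|\nu_k\|_{\mathcal H_n}>\phi(k)/\sqrt k+2^{-L}\Big\}\le2^{-L}.$$

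Partition $\mathcal F$ into the finitely many singletons from the classes with $n\le L$ and one remaining part. The partition criterion shows that $\nu_k$ is asymptotically tight. Its finite-dimensional distributions converge, so $\mathcal F$ is $P$-Donsker.

Suppose $\mathbb G_n$ were asymptotically tight along an infinite subset of $\mathcal N$. There would be a fixed finite partition of $\mathcal F$ such that, for large $n$ in that subset, all oscillations within parts are at most $c_0/8$ with probability at least $3/4$. Choose one member of $\mathcal H_n$ from each part that meets $\mathcal H_n$. Each chosen function satisfies

$$E|\mathbb G_nh|\le2nPh/b_n\le2n2^{-n},$$

and their number is bounded. Thus $\|\mathbb G_n\|_{\mathcal H_n}\le c_0/4$ with probability at least $3/4-o(1)$. But Lemma 4(c) gives $\|\mathbb G_n\|_{\mathcal H_n}\ge c_0/2$ with probability at least $1/2$, a contradiction. ∎

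## 5 EMPIRICAL PROCESS CENTRAL LIMIT THEOREMS

The theorem for arbitrary Donsker classes follows from the last two sections.

**Theorem 6** *Assume (1·1). The following are equivalent.*

*(i) $\kappa_n=O(b_n)$ and $\chi_n=o(b_n)$.*

*(ii) For every $P$ and all $G_n$-samples from $P$, the process $\mathbb G_n$ is asymptotically Gaussian on every $P$-Donsker class $\mathcal F$.*

*Under these conditions, if $\operatorname{cov}(\mathbb G_nf,\mathbb G_ng)\to\Gamma(f,g)$ for all $f,g\in\mathcal F$, then $\mathbb G_n$ converges weakly in $\ell^\infty(\mathcal F)$ to a centred Gaussian process with covariance $\Gamma$ and uniformly $\rho$-continuous paths.*

**Proof:** A sequence that converges weakly to a tight limit is asymptotically tight. So (ii) implies (i) by Theorem 5(b).

Assume (i). By Lemma 1 the hypotheses of Theorem 3 hold, and Theorem 5(a) gives (4·2). By Lemma 2, the covariance functions of $\mathbb G_n$ are uniformly bounded and uniformly Lipschitz on the totally bounded space $\mathcal F\times\mathcal F$. Every subsequence therefore has a further subsequence along which they converge.

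Along any subsequence with convergent covariances, Theorem 3 and the Cramér–Wold device give Gaussian finite-dimensional limits with the limiting covariance. Together with (4·2), this gives weak convergence to a tight process with uniformly $\rho$-continuous paths (van der Vaart & Wellner, 1996, Theorems 1.5.4 and 1.5.7 and Addendum 1.5.8). ∎

We turn to classes $\mathcal F\subset L_2(P)$ with

$$\int_0^1\sqrt{\log N_{[]}(t,\mathcal F,L_2(P))}\,dt<\infty,\tag{5·1}$$

where brackets have real-valued measurable ends. For these classes the unequal weights in (2·1) can be controlled by their Euclidean norm. We show this by randomising the index, in the spirit of Le Cam's Poissonisation lemma.

**Lemma 7** *Assume (5·1), and let*

$$R(\delta,\epsilon)=\sup E^*\sup_{h\in\mathcal F_\delta}\Big|\sum_{j=1}^ka_jh(\xi_j)\Big|,$$

*where the first supremum is over all $k$ and all $a_j\in[0,\epsilon]$ with $\sum_ja_j^2\le1$. Then $\lim_{\delta\to0}\lim_{\epsilon\to0}R(\delta,\epsilon)=0$.*

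**Proof:** If $l\le f\le u$, then $l-Pu\le\bar f\le u-Pl$. So the classes $\mathcal F_\delta$ have bracketing numbers at most $N(t)=N_{[]}(t/4,\mathcal F,L_2(P))^2$, and they have a common measurable envelope $F\in L_2(P)$. Put

$$L(t)=\max\{1,\log N(t)\}^{1/2},\qquad\beta=\delta/L(\delta).$$

We use Lemma 19.34 of van der Vaart (1998). Suppose a class has envelope $K$, $L_2(Q)$ norms less than $\delta$, and $L_2(Q)$ bracketing numbers at most $N(t)$. For $k$ independent observations from $Q$, the outer mean of the supremum norm of the empirical process is then at most a universal constant times

$$\int_0^\delta L(t)\,dt+\sqrt k\,Q\big[K1\{K>\sqrt k\,\beta\}\big].\tag{5·2}$$

Let $J_1,\dots,J_k$ be independent and uniform on $\{1,\dots,k\}$, independently of the $\xi_j$, and let $\Lambda$ be the set of their values. Each $j$ belongs to $\Lambda$ with the same probability, which is at least $1/2$. Averaging over $\Lambda$ gives the first inequality in

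$$E^*\Big\|\sum_ja_jh(\xi_j)\Big\|_{\mathcal F_\delta}\le2E_JE^*\Big\|\sum_{j\in\Lambda}a_jh(\xi_j)\Big\|_{\mathcal F_\delta}\le2E^*\Big\|\sum_{l=1}^ka_{J_l}h(\xi_l)\Big\|_{\mathcal F_\delta}.$$

For the second, fix $J$. After relabelling, the last sum is the middle sum plus further independent centred terms. Adding such terms cannot decrease the outer mean of the norm, as one sees by integrating a measurable majorant over the added coordinates.

The last sum is the empirical process of the independent, identically distributed pairs $(J_l,\xi_l)$, indexed by the functions $(j,x)\mapsto\sqrt k\,a_jh(x)$. Since $\sum_ja_j^2\le1$, passing from $h$ to this function increases neither norms nor bracket sizes. The new class has envelope $\sqrt k\,a_jF(x)$, so the second term of (5·2) is

$$\sum_ja_jP[F1\{a_jF>\beta\}]\le\beta^{-1}P[F^21\{\epsilon F>\beta\}].$$

For fixed $\delta$ this tends to zero with $\epsilon$, uniformly in $k$ and the weights. The first term of (5·2) tends to zero with $\delta$. ∎

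By Lemma 1, both standing assumptions of the final theorem hold whenever $\sum_id_i=O(b_n^2)$. With $b_n^2=\sum_id_i$ it therefore applies to every sequence of graphs.

**Theorem 8** *Assume (1·1) and $\tau_n=O(b_n)$. The following are equivalent.*

*(i) $\theta_n=o(b_n)$.*

*(ii) For every $P$ and all $G_n$-samples from $P$, the process $\mathbb G_n$ is asymptotically Gaussian on every class satisfying (5·1).*

*(iii) For all jointly Gaussian $G_n$-samples from $N(0,1)$, the process $\mathbb G_n$ is asymptotically Gaussian on the indicators of half-lines.*

*Under these conditions, the last assertion of Theorem 6 holds for every class satisfying (5·1).*

**Proof:** Assume (i). Theorem 3 applies and $\mathcal F$ is totally bounded, so by the argument for Theorem 6 it is enough to prove (4·2). Fix $\delta,\epsilon>0$, and split the vertices into

$$U=\{i:1/p_i\le\epsilon b_n\}$$

and its complement $B$. Then $|B|\le\tau_n^2/(\epsilon b_n)=O(b_n)$.

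For a stable set $I$, the weights $1/(b_np_i)$ with $i\in I\cap U$ are at most $\epsilon$ and have Euclidean norm at most $s_I/b_n$. After division by $1+s_I/b_n$ they satisfy the constraints of Lemma 7. Hence (2·1) and (4·3) give

$$b_n^{-1}E^*\|S_U\|_{\mathcal F_\delta}\le(1+\tau_n/b_n)\,R(\delta,\epsilon).\tag{5·3}$$

To handle $B$, cover $\mathcal F_\delta$ by finitely many brackets $[l_j,u_j]$ of $L_2(P)$ size at most $t$. Then

$$\|S_B\|_{\mathcal F_\delta}\le\max_j\big(|S_Bl_j|+|S_Bu_j|\big)+t|B|.$$

By Lemma 2, each $S_Bl_j$ and $S_Bu_j$ has variance $O(\theta_n|B|)=o(b_n^2)$. Letting $n\to\infty$ and then $t\to0$ shows that $b_n^{-1}E^*\|S_B\|_{\mathcal F_\delta}\to0$. Combining this with (5·3) and Lemma 7 proves (4·2). This gives (ii) and the final assertion.

Indicators of half-lines satisfy (5·1), so (ii) implies (iii).

Assume (iii). Choose a correlation matrix attaining $\theta_n$, with eigenvalues $\lambda_j\ge0$, and let the sample be centred Gaussian with this covariance. It is a $G_n$-sample from $P=N(0,1)$. For $f(x)=x^2$,

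$$\mathbb G_nf\overset d=b_n^{-1}\sum_j\lambda_j(Z_j^2-1),$$

where the $Z_j$ are independent standard Normal variables. The variance $v_n$ of this sum is bounded, by Lemma 2. The second, third and fourth cumulants of $Z_j^2$ are $2$, $8$ and $48$, so

$$E(\mathbb G_nf)^3=8b_n^{-3}\sum_j\lambda_j^3\ge8(\theta_n/b_n)^3,\qquad E(\mathbb G_nf)^4\le15v_n^2.\tag{5·4}$$

Given any subsequence, pass to a further one along which $\mathbb G_nf$ converges in law and the process on half-lines has a centred Gaussian limit. Linear combinations of indicators of half-lines are dense in $L_2(P)$, and the maps $g\mapsto\mathbb G_ng$ are uniformly bounded from $L_2(P)$ to $L_2$. The limit law of $\mathbb G_nf$ is therefore a weak limit of centred Normal laws, and so is itself centred Normal.

The fourth moments in (5·4) are bounded, so the third moments converge to zero. Hence $\theta_n/b_n\to0$ along the further subsequence. Since the original subsequence was arbitrary, (i) follows. ∎
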